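# A Short Proof of Hypergradient Scarcity in Bilevel Graph Learning

Claude

*Autonomous unpublished manuscript*

**Résumé** – Ghanem, Vaiter et Keriven ont montré qu'avec la régularisation laplacienne, l'hypergradient d'une arête décroît exponentiellement avec ses distances aux deux ensembles de nœuds étiquetés. Nous en donnons une preuve courte et autonome, sans développement en série, avec une constante explicite et un meilleur taux.

**Abstract** – When edge weights are learned by bilevel optimization, edges far from the labels receive little supervision. For the Laplacian regularization, Ghanem, Vaiter and Keriven proved that the hypergradient of an edge decays exponentially in the sum of its distances to the inner and outer training sets. Their proof differentiates a Neumann series term by term. We give a short, self-contained proof with no expansion. The prediction and its derivative solve linear systems with the same matrix, and one contraction inequality controls both. This yields the full theorem, with an explicit constant and a better rate. We also prove the companion theorem for Graph Neural Networks (GNNs) in a few lines.

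## 1 Introduction

In graph-based semi-supervised learning, a few nodes carry labels and the edges are used to infer the others. Let $\mathcal G=(V,E)$ be an undirected graph on $n$ nodes, and let $A\in\mathbb R^{n\times n}$ be a symmetric matrix of edge weights that vanishes outside $E$. Labels $Y_{obs}$ are known on two nonempty sets $V_{tr},V_{out}\subset V$, which may overlap. Given a loss $\ell$, we consider two predictors trained on $V_{tr}$. The *Laplacian regularization* returns

$$
Y_{\rm Reg}(A)\in\arg\min_{Y\in\mathbb R^n}\ \frac1{|V_{tr}|}\sum_{u\in V_{tr}}\ell\big(Y_u,(Y_{obs})_u\big)+\frac{\lambda}{|E|}\,Y^\top LY, \tag{1}
$$

where $\lambda>0$ and $L=\operatorname{diag}(A\mathbf 1_n)-A$. A *$k$-layer GNN* starts from node features $X^{[0]}=X$ and computes

$$
X^{[l+1]}=\phi\big(X^{[l]}W_1^{[l+1]}+AX^{[l]}W_2^{[l+1]}+\mathbf 1_n(b^{[l+1]})^\top\big), \tag{2}
$$

where $\phi$ acts on each row separately. Its output is $Y_W=X^{[k]}$, and its weights $W$ are trained on the average loss over $V_{tr}$.

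Write $Y(A)$ for the trained prediction of either model. *Bilevel* graph learning adjusts $A$ to reduce

$$
F_{out}(A)=\frac1{|V_{out}|}\sum_{u\in V_{out}}\ell\big(Y(A)_u,(Y_{obs})_u\big). \tag{3}
$$

The derivative $\partial F_{out}/\partial A_{ij}$ is called the *hypergradient*. As in [6], it is taken by moving $A_{ij}=A_{ji}$ together, with the normalization $|E|$ fixed. *Hypergradient scarcity* means that this derivative is zero or small when $i$ and $j$ are far from the labels.

**Notation:** distances count hops in $\mathcal G$, and the distance to a set is the distance to its nearest node. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $x_T$ for the restriction of a vector to $T\subset V$, and $e_u$ for the $u$-th basis vector.

**Contribution:** we give simpler proofs of both theorems of Ghanem, Vaiter and Keriven [5]. Our main subject is their exponential bound for (1). The prediction solves a linear system whose right-hand side is supported on $V_{tr}$. Its derivative solves the same system with a right-hand side supported on $\{i,j\}$. The bound therefore follows from one decay estimate used twice, from $V_{tr}$ to $\{i,j\}$ and then from $\{i,j\}$ to $V_{out}$. We prove that estimate directly, using only elementary linear algebra.

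## 2 Related work

Gradient scarcity was identified in [4] for the joint training of a graph and a GNN, and explained by the finite receptive field. The bilevel theorems are stated in [5] and proved in [6]; see also the journal version [7]. Our comparisons refer to [6], the only complete proof we have seen. For the Laplacian model, that proof expands the prediction in a Neumann series and differentiates each matrix power by the product rule. It then counts the terms that survive the two distance constraints, and sums the resulting series. None of these steps is needed here.

The ideas we use instead are classical. Differentiating the optimality condition is standard in hyperparameter optimization [1]. Exponential decay for inverses of band matrices was proved by Demko [2], and the idea of comparing successive tails of a solution comes from that line of work. In [3], polynomial approximation gives a sharper rate than the one used here. The closest statement to our Lemma 4.2 is [11, Theorem 1], which bounds each entry of the inverse of a graph-structured positive definite matrix at the same rate. Our lemma is a set-to-set form of this known decay, and we claim no novelty for the phenomenon. The set-to-set form is useful because summing entrywise bounds over $V_{tr}$ would lose a factor $\sqrt{|V_{tr}|}$ in (8) below.

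Decay of sensitivity with graph distance has also been studied for nonlinear programs [10] and for network centrality measures [8, 9]. No result quoted in this section is used in our proofs.

## 3 Hypergradient scarcity with GNNs

By a *gradient-based algorithm* we mean one that starts from weights $W_0$ independent of $A$, and computes each iterate from the previous iterates and the gradients of the training loss at them. This includes gradient descent and Adam. The trained prediction is $Y(A)=Y_{W_t}$ for a fixed number of steps $t$.

**Theorem 3.1** ([5, Theorem 3.1]). *Train a $k$-layer GNN by a gradient-based algorithm. If both $i$ and $j$ are at distance at least $k$ from $V_{tr}\cup V_{out}$, then $\partial F_{out}/\partial A_{ij}=0$.*

*Proof.* Fix $W$. We claim that row $u$ of $X^{[l]}$ does not depend on $A_{ij}$ when $u$ is at distance at least $l$ from $\{i,j\}$. This is clear for $l=0$. Let $u$ be at distance at least $l+1$. By (2), row $u$ of $X^{[l+1]}$ is computed from row $u$ of $A$ and from the rows of $X^{[l]}$ at $u$ and its neighbours. The former does not contain the varied weight, since $u\notin\{i,j\}$. The latter belong to nodes at distance at least $l$. The claim follows by induction.

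Taking $l=k$, the training loss and the outer loss are the same *functions of $W$* for every value of $A_{ij}$. The algorithm therefore produces the same iterates, and $F_{out}$ is constant in $A_{ij}$. □

The first paragraph is the receptive-field argument of [4, 6]. Applying it to the losses as functions of $W$ removes the need to differentiate through the optimizer.

## 4 Hypergradient scarcity with the Laplacian regularization

As in [5], we now take $\ell(y,y')=(y-y')^2$ in (1) and (3). Let $S_{in}$ be the diagonal indicator matrix of $V_{tr}$. The optimality condition for $Y=Y_{\rm Reg}(A)$ is

$$
BY=\frac{S_{in}Y_{obs}}{|V_{tr}|},\qquad\text{where}\quad B=\frac{S_{in}}{|V_{tr}|}+\frac{\lambda}{|E|}L. \tag{4}
$$

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $B$. Our only hypothesis is $\mu_{\min}>0$. It holds in the setting of [6], where the weights are nonnegative and the weighted graph is connected. Indeed,

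$$
x^\top Bx=\frac1{|V_{tr}|}\sum_{u\in V_{tr}}x_u^2+\frac{\lambda}{|E|}\sum_{u<v}A_{uv}(x_u-x_v)^2
$$

is then positive unless $x$ is constant and vanishes on $V_{tr}$, that is, unless $x=0$. In that setting we also have $\mu_{\min}<\mu_{\max}$ for $n\ge2$, since $B$ is not diagonal. Put

$$
\mu=\frac{\mu_{\min}}{\mu_{\max}},\qquad \rho=\frac{1-\mu}{1+\mu},\qquad y_\infty=\|Y_{obs}\|_\infty .
$$

**Theorem 4.1.** *Assume $\mu_{\min}>0$. If both $i$ and $j$ are at distance at least $q$ from $V_{tr}$ and at least $k$ from $V_{out}$, then*

$$
\left|\frac{\partial F_{out}}{\partial A_{ij}}\right|\le\frac{4\lambda}{|V_{out}|}\cdot\frac{1+\mu_{\min}\sqrt{|V_{tr}||V_{out}|}}{\mu_{\min}^3|V_{tr}||E|}\;y_\infty^2\,\rho^{\,q+k}. \tag{5}
$$

*In particular, since $|V_{out}|\ge1$ and $\rho\le1-\mu$, the bound of [5, Theorem 4.1] holds with constant $4$:*

$$
\left|\frac{\partial F_{out}}{\partial A_{ij}}\right|\le4\lambda\,\frac{\sqrt{|V_{out}|}+\mu_{\min}\sqrt{|V_{tr}||V_{out}|}}{\mu_{\min}^3|V_{tr}||E|}\;y_\infty^2\,(1-\mu)^{q+k}.
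$$

The proof rests on one lemma.

**Lemma 4.2.** *If $Bx$ vanishes outside $S$, and every node of $T$ is at distance at least $d$ from $S$, then $\|x_T\|\le\rho^d\|x\|$.*

*Proof.* The symmetric matrix $M=I-\frac{2}{\mu_{\min}+\mu_{\max}}B$ has its eigenvalues in $[-\rho,\rho]$, so $\|M\|\le\rho$. Let $P_r$ be the projection that keeps the coordinates at distance at least $r$ from $S$ and sets the others to zero. For every $r\ge0$,

$$
P_{r+1}x=P_{r+1}Mx=P_{r+1}MP_rx. \tag{6}
$$

The first equality holds because $Mx=x$ outside $S$. The second holds because $(Mx)_u$ involves only $u$ and its neighbours. Hence $\|P_{r+1}x\|\le\rho\|P_rx\|$, and so $\|x_T\|\le\|P_dx\|\le\rho^d\|x\|$. □

*Proof of Theorem 4.1.* Write $\dot Y=\partial Y/\partial A_{ij}$, which exists because $B$ is invertible. Since $\partial L/\partial A_{ij}=(e_i-e_j)(e_i-e_j)^\top$, differentiating (4) gives

$$
B\dot Y=-\frac{\lambda}{|E|}\,(Y_i-Y_j)\,(e_i-e_j). \tag{7}
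$$

By (4), $BY$ vanishes outside $V_{tr}$, and $\|Y\|\le R:=y_\infty/(\mu_{\min}\sqrt{|V_{tr}|})$. Lemma 4.2 with $T=\{i,j\}$ gives

$$
|Y_i-Y_j|\le\sqrt2\,\|Y_{\{i,j\}}\|\le\sqrt2\,R\,\rho^{q}. \tag{8}
$$

By (7), $B\dot Y$ vanishes outside $\{i,j\}$. Lemma 4.2 with $T=V_{out}$ gives

$$
\|\dot Y_{V_{out}}\|\le\rho^k\|\dot Y\|\le\rho^k\,\frac{\sqrt2\,\lambda\,|Y_i-Y_j|}{\mu_{\min}|E|}\le\frac{2\lambda R}{\mu_{\min}|E|}\,\rho^{\,q+k}. \tag{9}
$$

Finally, by the chain rule and the Cauchy–Schwarz inequality,

$$
\left|\frac{\partial F_{out}}{\partial A_{ij}}\right|
=\frac{2}{|V_{out}|}\Big|\big\langle (Y-Y_{obs})_{V_{out}},\,\dot Y_{V_{out}}\big\rangle\Big|
\le\frac{2\big(R+\sqrt{|V_{out}|}\,y_\infty\big)}{|V_{out}|}\cdot\frac{2\lambda R}{\mu_{\min}|E|}\,\rho^{\,q+k}.
$$

Substituting the value of $R$ gives (5). □

**Remark (conventions):** the proof in [6] omits the factor $1/|V_{out}|$ from $F_{out}$, and its bound has the larger numerator $\sqrt{|V_{out}|}+\mu_{\min}\sqrt{|V_{tr}|}\,|V_{out}|$. Even after multiplication by $|V_{out}|$, (5) implies the bounds of both [5] and [6], so either normalization is covered. One may also differentiate (4) in the single entry $A_{ij}$, keeping $A_{ji}$ fixed. The vector $e_i-e_j$ in (7) then becomes $e_i$, and (5) still holds.

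**Remark (size of the rate):** the rate $\rho$ depends on the graph and on $V_{tr}$. Since $B\mathbf 1_n$ vanishes outside $V_{tr}$, Lemma 4.2 with $x=\mathbf 1_n$ and $T=\{i\}$ gives $(1-\mu)^q\ge\rho^q\ge n^{-1/2}$. Thus, here as in [5], the factor contributed by the distance to $V_{tr}$ is never smaller than $n^{-1/2}$.

## 5 Hypergradient scarcity with other losses

The two decay steps do not need a closed form for $Y$, so they extend beyond the squared loss. Let $\ell$ be $C^2$ in its first argument, and let $Y\in\mathbb R^n$ be a critical point of (1) whose Hessian $2H$ is positive definite. The implicit function theorem extends $Y$ to a differentiable local branch $Y(A)$, which we use in (3). Define $\mu_{\min}$ and $\rho$ from $H$ in place of $B$, and let $g$ be the gradient of the outer loss with respect to $Y$.

**Proposition 5.1.** *For $i,j,q,k$ as in Theorem 4.1,*

$$
\left|\frac{\partial F_{out}}{\partial A_{ij}}\right|\le\frac{2\lambda\,\|g\|\,\|Y\|}{\mu_{\min}|E|}\,\rho^{\,q+k}.
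$$

*Proof.* The matrix $H$ is $\lambda L/|E|$ plus a diagonal matrix supported on $V_{tr}$, so the proof of Lemma 4.2 applies to it. At a critical point, $LY$ vanishes outside $V_{tr}$, hence so does $HY$. Differentiating the optimality condition gives (7) with $H$ in place of $B$. Therefore (8) and (9) hold with $R=\|Y\|$. Since $g$ vanishes outside $V_{out}$, we conclude with $|\langle g,\dot Y\rangle|\le\|g\|\,\|\dot Y_{V_{out}}\|$. □

## 6 Conclusion

We reproved both scarcity theorems of [5] at full strength. For GNNs, a distant edge leaves the two losses unchanged as functions of the network weights. For the Laplacian regularization, the identity (6) contracts the tail of a solution by a factor $\rho$ at each hop. Applying it to the prediction and then to its derivative gives the exponent $q+k$. The same argument covers other smooth losses at nondegenerate local minima.
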